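# Multipath TCP under Random Loss: A Limit on Friendliness, Responsiveness and Oscillation, and an Asymptotically Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multipath TCP (MP-TCP) trades friendliness against responsiveness and oscillation. This tradeoff has been studied within particular families of algorithms. We bound it for every loss-based algorithm that has a steady state with a smooth mean, when losses are Poisson with externally given probabilities. Suppose that a flow with $n$ paths incurs at most $1+W$ times the losses of its best path, responds to small changes within $T$ losses, and has a traffic split of normalized variance $V$. We prove that

$$W\ \ge\ \sup_{\rho>1}\ \frac{(n-1)(\rho-1)}{n-1+\rho^{\sqrt{2VT}}},$$

where $\rho$ ranges over the permitted ratios of loss probabilities. If these ratios are bounded, feedback is immediate and $2VT>1$ is held fixed, a simple token algorithm attains the bound as $V\to0$. Its delay-free fluid model is globally stable on every network whose link loss probabilities are positive, nondecreasing Lipschitz functions of load. With equal round-trip times, the fluid equilibrium of Balia requires $2VT\ge25$. Nearly the same worst-case friendliness, and better for three or more paths, is attainable in the limit with $2VT=4$.

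## I. Introduction

An MP-TCP source has to decide how to divide its traffic. It should keep off congested paths, follow changes in congestion quickly, and hold the rate on each path steady. These aims conflict, and the known algorithms are different compromises among them.

The Coupled algorithm [2], [3] uses only the least congested paths in equilibrium, but at packet level it flaps between paths [4]. Wischik, Raiciu and Handley [5] interpolate between it and uncoupled TCP. The standardized Max algorithm [6] is one intermediate choice. It is not Pareto optimal, which led to OLIA [7]. Peng, Walid, Hwang and Low [1] place many of these designs in one fluid model. They prove a comparison theorem relating responsiveness to friendliness at a fixed gain, argue that a larger gain increases oscillation, and tune their algorithm Balia by experiment. Later work derives tradeoffs for parametrized families of path selection rules [8], [9]. For single-path protocols see [10].

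These results do not say how good the best compromise is. The fluid model of [1] cannot settle the question, because it hands the loss probabilities to the source. A real source must infer them from its own losses. Our goal is to find what this inference costs, whatever memory or computation the source uses.

We make three contributions, using the Poisson loss model and the metrics of Section II.

1. We prove the inequality in the abstract. It holds for every number of paths and every level of oscillation. To our knowledge it is the first quantitative bound on the three properties that is not tied to a family of algorithms.
2. We show that it gives the exact frontier in the limit of small oscillation, for bounded loss ratios and $2VT>1$. We also prove global stability of the delay-free fluid model of the algorithm that attains it.
3. We locate existing equilibria relative to the frontier, for equal round-trip times (RTTs). Max sits at its end point, and Balia is off it by a factor of about six or more.

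The algorithm has parameters $\alpha>1$ and an integer $M$. The source holds $M^2$ tokens, of which path $r$ owns a fraction $y_r$.

- Send on path $r$ a share of the traffic proportional to $y_r^{\alpha/(\alpha-1)}$.
- On a loss on path $r$, if $y_r>2/M$, take $M$ tokens from $r$. Give each one independently to a path drawn from the distribution $\mathbf y$ that held before the loss.

The total rate is controlled separately. Section IV-B adds one technical detail.

Several ingredients are known. Theorem III.2 is a Cramér–Rao argument, of the kind called a fluctuation–response inequality in physics [11]. Optimal compromises between accuracy and smoothness for soft maxima are studied in [12]. Power-law splits and the associated utility functions appear in [5] and [13], and the token update resembles the importance-weighted update of [14]. Our stability proof follows the method of [15]. The contribution here is the frontier and the proof that it can be reached.

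Section II presents the model. Section III states the limit, and Section IV applies it and gives the matching algorithm. Section V concludes. The proofs are in the Appendices.

## II. Multipath TCP model

Boldface letters denote vectors, $\mathbf e_r$ is the $r$th unit vector, and $\mathbf 1$ is the all-ones vector. Logarithms and exponentials of vectors are taken componentwise.

### A. Loss model

A source has $n\ge2$ paths. We measure time $t$ by the amount of data sent, in packets, and treat it as continuous. At time $t$ the source sends a fraction $x_r(t)$ of its traffic on path $r$. We call $\mathbf x(t)$ the *split*.

Path $r$ has loss probability $q_r>0$. Its losses form a counting process $N_r$ with intensity $q_rx_r(t)$, and no two losses coincide. This is the usual limit of small, independent packet losses [16]. The vector $\mathbf q$ is given externally, as it is for one flow among many. It lies in

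$$Q_\kappa:=\{\mathbf q>0:\ \max_r q_r<\kappa\min_r q_r\},\qquad 1<\kappa\le\infty .$$

An *algorithm* is any rule that chooses $\mathbf x(t)$ from the losses before $t$ and from private randomness. Since time is counted in packets, its total sending rate and its RTTs are unrestricted. Algorithms with delayed feedback are included. We impose one condition.

**C:** For each constant $\mathbf q\in Q_\kappa$ the algorithm has a steady state, in which the split and the loss increments are jointly stationary. The mean split $\bar{\mathbf x}(\mathbf q)$ is continuously differentiable in $\mathbf q$.

Let $\Lambda:=\mathbf q\cdot\bar{\mathbf x}$ be the mean number of losses per packet. Let $\sigma_r:=q_r\bar x_r/\Lambda$ be the fraction of the losses that occur on path $r$.

### B. Performance metrics

*Friendliness.* The *excess congestion* of an algorithm is

$$W:=\sup_{\mathbf q\in Q_\kappa}\ \frac{\Lambda(\mathbf q)}{\min_r q_r}-1 .$$

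At most a fraction $W/g$ of the traffic then uses paths that are $1+g$ or more times as lossy as the best. The formal definition of friendliness in [1] concerns the total rate at one shared bottleneck. Our $W$ concerns the other aspect, seen in the experiments of [1]: how much traffic a flow leaves on a congested path when it has a better one.

*Oscillation.* For a given $\mathbf q$ and path $r$, let

$$\mathbf u:=\mathbf e_r-\sigma_r\mathbf 1,\qquad \zeta_r(\mathbf x):=\frac1\Lambda\sum_k u_kq_kx_k=\frac{q_rx_r-\sigma_r\,\mathbf q\cdot\mathbf x}{\Lambda}. \tag{1}$$

Thus $\zeta_r$ is the amount by which path $r$ exceeds its usual share of the loss-weighted load. It has mean zero in steady state. The *oscillation* $V$ is the least number such that, in steady state,

$$\mathbb E\,\zeta_r(\mathbf x(t))^2\le V\sigma_r(1-\sigma_r)\qquad\text{for all } r \text{ and all }\mathbf q\in Q_\kappa .$$

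When the $q_r$ are equal this reads $\operatorname{Var}x_r\le V\bar x_r(1-\bar x_r)$. A constant split then has ratio $0$, and all-or-nothing flapping has ratio $1$. The metric of [1] describes the aggregate rate. Ours describes the paths relative to one another, which is the part specific to multipath.

*Responsiveness.* As in [1], we consider small perturbations of an equilibrium. Start in the steady state for $\mathbf q$. At time $0$ replace each $q_k$ by $q_ke^{\epsilon u_k}$. This makes path $r$ worse relative to the others, and to first order it leaves the mean loss rate at that instant unchanged. With the function $\zeta_r$ held fixed, define the step response and the shift of the equilibrium by

$$h(t):=\frac{d}{d\epsilon}\mathbb E\,\zeta_r(\mathbf x(t))\Big|_{\epsilon=0},\qquad h_\infty:=\zeta_r(\partial_{\mathbf u}\bar{\mathbf x}).$$

Here $\partial_{\mathbf u}$ is the derivative with respect to $\ln\mathbf q$ in the direction $\mathbf u$. Let $T_r(\mathbf q)$ be the infimum of the $T'>0$ for which

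$$\Big|\int_0^\infty\mu e^{-\mu t}h(t)\,dt\Big|\ \ge\ \frac{|h_\infty|}2,\qquad \mu:=\frac{\Lambda}{T'} . \tag{2}$$

The *response time* is $T:=\sup_{r,\mathbf q}T_r(\mathbf q)$.

Condition (2) asks that, on average, half of the adjustment be complete after an exponentially distributed time whose mean is $T'$ losses. It holds whenever $|h(t)-h_\infty|\le|h_\infty|e^{-\Lambda t/T'}$. For a first-order system, $T$ is the ordinary time constant, counted in losses.

## III. Structural properties

We first explain what $W$ means for a whole network. We then show that $V$ and $T$ limit how sharply the equilibrium can depend on congestion, and deduce the tradeoff. Throughout, $V$ and $T$ are finite.

### A. Friendliness and network efficiency

As in [1], a network has links $l$ with capacities $c_l$ and prices $p_l\ge0$. A route $r$ is a set of links, and $q_r=\sum_{l\in r}p_l>0$. In equilibrium, source $s$ sends at some total rate $X_s>0$ with its mean split. No link is overloaded, and every link with $p_l>0$ is full.

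**Theorem III.1 (efficiency).**

1. If each source has excess congestion at most $W$ at the equilibrium prices, then no feasible allocation gives every source $s$ more than $(1+W)X_s$.
2. Suppose an algorithm satisfies C and has excess congestion $W>w$. Then some network of sources using it has an equilibrium in which all rates could be multiplied by more than $1+w$.

Thus $1+W$ is exactly the worst-case factor by which an algorithm wastes capacity.

### B. Responsiveness and oscillation

**Theorem III.2 (sensitivity).** Under C, for every $\mathbf q\in Q_\kappa$ and every path $r$,

$$|h_\infty|\le\sqrt{2VT}\ \sigma_r(1-\sigma_r).$$

If the paths other than $r$ have a common loss probability, then

$$|\partial_{\mathbf u}\bar x_r|\le\sqrt{2VT}\ \bar x_r(1-\bar x_r). \tag{3}$$

The proof uses differentiability only at the point $\mathbf q$. The reason for the bound is that a small change in $\mathbf q$ looks like a chance run of losses. An algorithm that reacts strongly and quickly to the one must also react to the other.

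### C. Tradeoff

For $\alpha\ge0$ define

$$F_\kappa(\alpha):=\sup_{1<\rho<\kappa}\frac{(n-1)(\rho-1)}{n-1+\rho^\alpha}.$$

**Theorem III.3 (tradeoff).** Every algorithm that satisfies C has

$$W\ \ge\ F_\kappa\big(\sqrt{2VT}\big).$$

The next lemma evaluates the bound and identifies a split that meets it.

**Lemma III.1.**

1. The split $x_r^*(\mathbf q)\propto q_r^{-\alpha}$ has excess congestion exactly $F_\kappa(\alpha)$.
2. We have $F_\infty(\alpha)=\infty$ for $\alpha<1$, and $F_\infty(1)=n-1$. For $\alpha>1$, $F_\infty(\alpha)$ is the positive root $F$ of
$$F(1+F)^{\alpha-1}=(n-1)\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}. \tag{4}$$
Moreover $F_\kappa(\alpha)=F$ whenever $\kappa\ge\alpha(1+F)/(\alpha-1)$.
3. As $\alpha\to\infty$, $\alpha F_\infty(\alpha)\to L_n$, where $L_ne^{L_n+1}=n-1$.

There is therefore a threshold at $2VT=1$. Below it, no algorithm keeps its excess congestion bounded as the range of loss ratios grows. Far above it, the tradeoff becomes

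$$W^2\,V\,T\ \ge\ (1-o(1))\,L_n^2/2,$$

where $L_2\approx0.278$ and $L_n\sim\ln n$.

For example, take two paths with $\kappa\ge2$. Ask for $W\le0.05$ and $V\le0.01$, which allows a standard deviation of five percentage points around an even split on equal paths. Since $F_\kappa(6.2)>0.05$, the response time must exceed $1900$ losses.

## IV. Implications and a new algorithm

### A. Implications on existing algorithms

Assume equal RTTs and $\kappa=\infty$, and write $\rho_r:=q_r/\min_kq_k$. The generalized algorithm of [1], with the maximum norm and parameter $\beta\in(0,1]$, has the fluid equilibrium

$$x_r\ \propto\ \frac1{\rho_r-1+\beta}.$$

Max is the case $\beta=1$, and Balia is the case $\beta=0.2$. For this split,

$$\sum_rx_r(\rho_r-1)=\beta\,\big(\max_kx_k\big)\sum_r\frac{\rho_r-1}{\rho_r-1+\beta},$$

whose supremum is $W=\beta(n-1)$.

At $\mathbf q\propto(1,\rho,\dots,\rho)$ with $\rho>1$ the split is smooth. The derivative of $\ln\big(x_1/(1-x_1)\big)$ with respect to $\ln\rho$ is $\rho/(\rho-1+\beta)$. Letting $\rho\downarrow1$ in (3) gives

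$$2VT\ \ge\ \beta^{-2}$$

for any algorithm with this mean split, whatever gain or memory it uses. Table I also lists EWTCP, whose equilibrium is given in [1]. The first three rows concern these fluid equilibria, from which the mean of a particular implementation may differ.

**Table I. Equilibrium splits and their cost.**

| Design | Split $x_r\propto$ | $W$ | $2VT$ |
|---|---|---|---|
| EWTCP | $q_r^{-1/2}$ | $\infty$ | $\ge1/4$ |
| Max | $q_r^{-1}$ | $n-1$ | $\ge1$ |
| Balia | $(\rho_r-0.8)^{-1}$ | $(n-1)/5$ | $\ge25$ |
| Tokens, $\alpha=2$ (limit $M\to\infty$, any finite $\kappa$) | $q_r^{-2}$ | $\le(\sqrt n-1)/2$ | $\le4$ |

The last row has $W\le0.208$ for two paths, against Balia's $0.2$. For $n\ge3$ its $W$ is smaller than Balia's. As $\beta\to0$, the family above needs a product $VT$ that exceeds the frontier value at the same $W$ by a factor of at least $(1-o(1))\big((n-1)/L_n\big)^2$. This is about $13$ for two paths, and it grows like $n^2/\ln^2n$.

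The loss comes from the shape of the equilibrium. The family is very sensitive when the paths are nearly equal, where sensitivity saves little congestion. It is much less sensitive when they differ greatly.

### B. An asymptotically optimal algorithm

Fix $\alpha>1$ and put $\gamma:=\alpha/(\alpha-1)$. The token algorithm of Section I starts with the tokens divided as evenly as possible, and uses the split

$$x_r(\mathbf y)=\frac{y_r^\gamma}{\sum_ky_k^\gamma}.$$

We assume that it learns of each loss immediately.

We add a small dither, which smooths the dependence of the mean on $\mathbf q$. Let $\theta:=M^{-3/4}$. At the start, the source draws $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1]$. It then acts on each loss on path $r$ with probability $e^{-\theta\xi_r}$, and otherwise leaves the tokens alone.

**Theorem IV.1 (optimality).** Fix $n\ge2$, $\alpha>1$ and $\kappa<\infty$. For large $M$ the token algorithm satisfies C, and

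$$W\le F_\kappa(\alpha)+O(M^{-3/4}),$$

$$T\le(\alpha-1)M\,\big(1+O(M^{-1/4})\big),\qquad V\le\frac{\alpha^2}{2(\alpha-1)M}\,\big(1+O(M^{-1/4})\big).$$

The constants depend only on $n$, $\alpha$ and $\kappa$. Consequently, let $W^*(V,T)$ be the infimum of the excess congestion over all algorithms that satisfy C and have oscillation at most $V$ and response time at most $T$. Then

$$\lim_{T\to\infty}W^*\!\Big(\frac{\alpha^2}{2T},\,T\Big)=F_\kappa(\alpha).$$

The two parameters have separate roles. The exponent $\alpha$ sets the friendliness, and $M$ exchanges response time for oscillation.

### C. Equilibrium and stability

Theorem IV.1 holds with any controller for the total rate. One choice gives the algorithm a utility function. The source keeps a master rate $v$, which follows NewReno with a reference RTT $\tau$ and reacts to the losses on all paths. It sends at rate $z_r=vy_r^\gamma$ on path $r$.

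To obtain a fluid model we replace each update by its mean drift. We omit the floor $2/M$ and the dither, and, as in [1], feedback delay. In real time this gives

$$\dot v=\frac1{\tau^2}-\frac{v\ell}2,\qquad \dot y_r=\frac{y_r\ell-q_rz_r}{M},\qquad \ell:=\sum_rq_rz_r. \tag{5}$$

A source with one path is ordinary NewReno. For the links we use the model of [15], rather than the integrator of [1]. The price $p_l$ is a Lipschitz, nondecreasing function $f_l$ of the load on link $l$, with values in $[p_{\min},1]$ for some $p_{\min}>0$.

**Theorem IV.2 (stability).** Consider any network of such links and of sources (5). Each source may have its own $n$, $\alpha$, $M$ and $\tau$.

1. There is a unique equilibrium with all rates positive, and every trajectory that starts with positive rates converges to it.
2. At this equilibrium each split is proportional to $q_r^{-\alpha}$. The total rate of a multipath source is between $\big(n^{\gamma-1}(1+F_\infty(\alpha))\big)^{-1/2}$ and $1$ times the rate of NewReno with RTT $\tau$ on its least lossy path.
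3. If instead $\mathbf q$ is held fixed, each difference $y_r^{1-\gamma}/q_r-y_k^{1-\gamma}/q_k$ decays exactly like $e^{-m/((\alpha-1)M)}$, where $m=\int\ell\,dt$ counts losses.

The differences in part 3 all vanish exactly at the equilibrium split. In the fluid model, the time constant of Theorem IV.1 therefore governs large changes as well as small ones.

## V. Conclusion

Under Poisson losses, friendliness, responsiveness and oscillation obey one explicit inequality, valid for every algorithm with a smooth steady-state mean. For bounded loss ratios and $2VT>1$, it is the exact frontier in the limit of small oscillation, and a token algorithm reaches it.

We have not shown that the bound is tight at a fixed level of oscillation. The analysis of the token algorithm omits feedback delay, and we have not evaluated it experimentally.

## Appendix A. Proof of Theorem III.1 (efficiency)

*Part 1.* Let $q_s^{\min}$ be the lowest route price of source $s$, and let $\Lambda_s$ be its mean price. Any feasible allocation with total rates $X_s'$ satisfies

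$$\sum_sX_s'q_s^{\min}\le\sum_lp_lc_l=\sum_sX_s\Lambda_s\le(1+W)\sum_sX_sq_s^{\min}.$$

Hence $X'_s\le(1+W)X_s$ for some $s$.

*Part 2.* By continuity there is a $\mathbf q\in Q_\kappa$ with $\Lambda>(1+w)\min_rq_r$ and $q_r=d_rp$, where the $d_r$ are positive integers. Let $X$ be the total rate of the source at $\mathbf q$.

Arrange $d=\sum_rd_r$ links in a ring, and take $d$ sources. The routes of source $j$ are consecutive arcs of lengths $d_1,\dots,d_n$, starting at link $j$. Give every link the price $p$ and the capacity $c=X\sum_rd_r\bar x_r(\mathbf q)$. By symmetry each link is exactly full, so this is an equilibrium.

If all sources use only the route with a fixed index minimizing $d_r$, each can send $c/\min_rd_r=X\Lambda/\min_rq_r>(1+w)X$. ∎

## Appendix B. Proof of Theorem III.2 (sensitivity)

By the change of intensity formula [17, Ch. VI], the law of the perturbed process up to time $t$ has density

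$$\exp\Big(\sum_k\Big[\epsilon u_kN_k(0,t]-(e^{\epsilon u_k}-1)\int_0^tq_kx_k(s)\,ds\Big]\Big)$$

with respect to the steady-state law. Its derivative at $\epsilon=0$ is $S(t)-S(0)$, where $S$ has the martingale increments

$$dS=\sum_ku_k\,(dN_k-q_kx_k\,dt).$$

The intensities and $\zeta_r$ are bounded, so we may differentiate under the expectation. By stationarity,

$$h(t)=\mathbb E\big[\zeta_r(\mathbf x(t))(S(t)-S(0))\big]=\mathbb E\big[\zeta_r(\mathbf x(0))(S(0)-S(-t))\big].$$

Define $Y(t):=\int_{-\infty}^te^{-\mu(t-s)}\,dS(s)$. Fubini's theorem gives

$$\int_0^\infty\mu e^{-\mu t}h(t)\,dt=\mathbb E\big[\zeta_r(\mathbf x(0))\,Y(0)\big]. \tag{6}$$

With $\mu=\Lambda/T'$, the martingale isometry gives

$$\mathbb EY^2=\frac1{2\mu}\sum_ku_k^2q_k\bar x_k=\frac{T'}2\,\sigma_r(1-\sigma_r). \tag{7}$$

If $T'$ satisfies (2), then (6), (7) and the Cauchy–Schwarz inequality yield

$$\tfrac12|h_\infty|\le\sqrt{VT'/2}\ \sigma_r(1-\sigma_r).$$

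Taking the infimum over $T'$ proves the first claim.

Now suppose that $q_k$ is the same for all $k\ne r$, and that $0<\bar x_r<1$. By (1),

$$h_\infty=\sigma_r(1-\sigma_r)\big[\partial_{\mathbf u}\ln\bar x_r-\partial_{\mathbf u}\ln(1-\bar x_r)\big]=\sigma_r(1-\sigma_r)\frac{\partial_{\mathbf u}\bar x_r}{\bar x_r(1-\bar x_r)},$$

which gives (3). If $\bar x_r\in\{0,1\}$, then $\bar x_r$ is at an extremum and both sides of (3) vanish. ∎

## Appendix C. Proof of Theorem III.3 (tradeoff)

Put $\alpha=\sqrt{2VT}$. Start from a vector $\mathbf q(0)$ with equal entries, and choose $r$ with $\bar x_r(\mathbf q(0))\le1/n$. Follow the curve

$$\frac{d}{ds}\ln\mathbf q=-\mathbf u(\mathbf q)=\sigma_r(\mathbf q)\mathbf 1-\mathbf e_r .$$

Along it, $q_k/q_r=e^s$ for all $k\ne r$. The vector field is bounded and continuously differentiable, so the curve exists while $e^s<\kappa$.

By (3), the function $m(s):=\bar x_r(\mathbf q(s))$ satisfies $m'\le\alpha m(1-m)$, and $m(0)\le1/n$. Write $\rho=e^s$. Comparison with the logistic equation gives

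$$m(s)\le\frac{\rho^\alpha}{n-1+\rho^\alpha}.$$

Path $r$ is the best path at $\mathbf q(s)$. Therefore

$$W\ge(1-m(s))(\rho-1)\ge\frac{(n-1)(\rho-1)}{n-1+\rho^\alpha}$$

for every $\rho\in(1,\kappa)$. ∎

## Appendix D. Proof of Lemma III.1

*Part 1.* The vectors $(1,\rho,\dots,\rho)$ show that the excess congestion is at least $F:=F_\kappa(\alpha)$. For the converse we may assume $F<\infty$. The definition of $F$ gives

$$\rho^{-\alpha}(\rho-1-F)\le F/(n-1)\qquad\text{for }1\le\rho<\kappa .$$

Let $\rho_k=q_k/\min_jq_j$. One of these ratios equals $1$, so

$$\sum_k\rho_k^{-\alpha}(\rho_k-1-F)\le-F+F=0 .$$

This says that $\sum_kx_k^*\rho_k\le1+F$.

*Part 2.* The cases $\alpha\le1$ follow by letting $\rho\to\infty$. For $\alpha>1$, the concave function $(n-1)(\rho-1-F)-F\rho^\alpha$ has maximum zero. At the maximizer $n-1=F\alpha\rho^{\alpha-1}$, and hence $\rho=\alpha(1+F)/(\alpha-1)$. Substitution gives (4) and the claim about $\kappa$.

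*Part 3.* With $L=\alpha F$, equation (4) reads

$$L(1+L/\alpha)^{\alpha-1}=(n-1)(1-1/\alpha)^{\alpha-1}.$$

So $L\le n-1$, and every limit point satisfies $Le^L=(n-1)/e$. ∎

## Appendix E. Proof of Theorem IV.1 (optimality)

Multiplying $\mathbf q$ by a constant only rescales time, so assume $\min_rq_r=1$. Parts A and B treat the chain without dither, uniformly for $\mathbf q\in[e^{-1},\kappa]^n$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $n$, $\alpha$ and $\kappa$. We take $M$ large.

### A. Concentration

The process $\mathbf y$ is a finite Markov chain on the states with all $y_r>1/M$. Let $\mathcal L$ be its generator. A path holding more than its initial number of tokens can pass exactly one token to any other path, with positive probability. The initial state is thus reachable from every state. Hence the stationary law is unique and continuous in $\mathbf q$.

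Let $\boldsymbol\pi$ be the probability vector with $\pi_r\propto q_r^{1-\alpha}$. Its entries are bounded away from zero, and $\mathbf x(\boldsymbol\pi)=\mathbf x^*(\mathbf q)$. Put $\boldsymbol\delta=\mathbf y-\boldsymbol\pi$ and $a_r=y_r/\pi_r$.

Losses occur at rate $\lambda(\mathbf y):=\mathbf q\cdot\mathbf x(\mathbf y)$. Since $(\alpha-1)(\gamma-1)=1$, a loss falls on path $r$ with probability

$$s_r(\mathbf y)=\frac{\pi_ra_r^\gamma}{\sum_k\pi_ka_k^\gamma}=\pi_r+\gamma\delta_r+O(|\boldsymbol\delta|^2). \tag{8}$$

If $y_r>2/M$, this loss changes $\mathbf y$ by a vector $\boldsymbol\Delta$ with

$$\mathbb E\boldsymbol\Delta=\frac{\mathbf y-\mathbf e_r}M,\qquad \operatorname{Var}\Delta_j\le\frac{y_j}{M^3},\qquad |\Delta_j|\le\frac1M,\qquad \frac{\Delta_j}{y_j}\ge-\frac12. \tag{9}$$

Let $G(\mathbf y):=\sum_j\pi_j\ln(\pi_j/y_j)$. Since $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$, the jump of $G$ satisfies

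$$\Delta G\le-\sum_j\pi_j\frac{\Delta_j}{y_j}+\sum_j\Big(\frac{\Delta_j}{y_j}\Big)^2. \tag{10}$$

Given $r$, the first term has mean $(1/a_r-1)/M$. This expression is positive when $y_r\le2/M$, so skipping those updates only lowers the average. Averaged over $r$, the first term is therefore at most

$$\frac1M\sum_rs_r\Big(\frac1{a_r}-1\Big)=-\frac{\sum_k\pi_k(a_k-1)(a_k^{\gamma-1}-1)}{M\sum_k\pi_ka_k^\gamma}\le-\frac{c|\boldsymbol\delta|^2}M .$$

By (9), the second term of (10) has mean at most

$$J(\mathbf y):=\sum_j\Big(\frac{y_j^2+s_j}{M^2y_j^2}+\frac1{M^3y_j}\Big).$$

Let $B:=\{\mathbf y:|\boldsymbol\delta|\le\min_r\pi_r/2\}$. On $B$ we have $J=O(M^{-2})$. Everywhere, $s_j\le Cy_j^\gamma$ and $y_j>1/M$, so $J=O(M^{-2}+M^{-\gamma})=o(1/M)$. Thus

$$\mathcal LG\le-\frac{c|\boldsymbol\delta|^2}M+\frac C{M^2}\ \text{ on }B,\qquad \mathcal LG\le-\frac cM\ \text{ off }B .$$

In steady state $\mathbb E\,\mathcal LG=0$, so $\mathbb E|\boldsymbol\delta|^2=O(1/M)$.

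Next, $\mathcal L(G^2)=2G\,\mathcal LG+\lambda\,\mathbb E[(\Delta G)^2\mid\mathbf y]$. On $B$, the function $G$ is comparable to $|\boldsymbol\delta|^2$, and $|\Delta G|\le C(|\boldsymbol\delta|/M+M^{-2})$. So on $B$,

$$\mathcal L(G^2)\le-\frac{c|\boldsymbol\delta|^4}M+\frac{C|\boldsymbol\delta|^2}{M^2}+\frac C{M^4}.$$

Off $B$, we have $G\ge c$ by Pinsker's inequality, and $\mathbb E[(\Delta G)^2\mid\mathbf y]\le4J=o(1/M)$. So $\mathcal L(G^2)\le-c/M$ there. Taking stationary expectations gives

$$\mathbb E|\boldsymbol\delta|^4=O(M^{-2}). \tag{11}$$

### B. Mean and variance

Put $T_0:=(\alpha-1)M=M/(\gamma-1)$ and $\mu_0:=\lambda(\boldsymbol\pi)/T_0$. On $B$ we have $\mathcal L\boldsymbol\delta=\lambda(\mathbf y)(\mathbf y-\mathbf s(\mathbf y))/M$. By (8),

$$\mathcal L\boldsymbol\delta=-\mu_0\boldsymbol\delta+O(|\boldsymbol\delta|^2/M). \tag{12}$$

This also holds off $B$, where $|\boldsymbol\delta|\ge c$ and the other terms are $O(1/M)$. Taking expectations gives $\mathbb E\boldsymbol\delta=O(1/M)$. The mean split without dither is therefore

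$$\bar{\mathbf x}^0(\mathbf q)=\mathbf x^*(\mathbf q)+O(1/M). \tag{13}$$

Similarly, (8), (9) and (12) give

$$\mathcal L(\delta_r^2)=-2\mu_0\delta_r^2+\frac{\lambda(\boldsymbol\pi)\pi_r(1-\pi_r)}{M^2}+O\Big(\frac{|\boldsymbol\delta|^3}M+\frac{|\boldsymbol\delta|}{M^2}+\frac1{M^3}\Big).$$

Hence, by (11),

$$\mathbb E\delta_r^2=\frac{(\alpha-1)\pi_r(1-\pi_r)}{2M}+O(M^{-3/2}). \tag{14}$$

### C. Friendliness and oscillation

Given the dither $\boldsymbol\xi$, the tokens follow the chain above with $q_k'=q_ke^{-\theta\xi_k}$ in place of $q_k$. From now on let $\boldsymbol\delta=\mathbf y-\boldsymbol\pi(\mathbf q')$, and let $\mathcal L$ be the generator for $\mathbf q'$. The symbols $\boldsymbol\pi$, $\lambda$, $s_r$ and $\mu_0$ still refer to $\mathbf q$. Passing from $\mathbf q$ to $\mathbf q'$ changes each of them by a factor $1+O(\theta)$.

In the variables $\ln\mathbf q$, the mean $\bar{\mathbf x}$ is the average of the continuous function $\bar{\mathbf x}^0$ over a cube of side $\theta$. Each partial derivative of such an average is the difference of the averages over two opposite faces, divided by $\theta$. So C holds. Applying this formula separately to the two terms of (13) gives

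$$\bar{\mathbf x}=\mathbf x^*+O(\theta),\qquad \partial_{\mathbf u}\bar{\mathbf x}=\partial_{\mathbf u}\mathbf x^*+O\Big(\theta+\frac1{M\theta}\Big). \tag{15}$$

The bound on $W$ now follows from Lemma III.1. Also $\sigma_r=\pi_r+O(\theta)$ and $\Lambda=\lambda(\boldsymbol\pi)+O(\theta)$.

Since $\zeta_r=\lambda(\mathbf y)(s_r(\mathbf y)-\sigma_r)/\Lambda$, equation (8) gives $\zeta_r=\gamma\delta_r+O(|\boldsymbol\delta|^2+\theta)$. By (11),

$$\|\zeta_r-\gamma\delta_r\|_{L^2}=O(M^{-3/4}). \tag{16}$$

Together with (14) and the identity $\gamma^2(\alpha-1)=\alpha^2/(\alpha-1)$, this proves the bound on $V$.

### D. Responsiveness

We have $\partial_{\mathbf u}\ln x_k^*=-\alpha u_k+b$, where $b$ does not depend on $k$. Since $\sum_k\sigma_ku_k=0$, equation (15) gives

$$h_\infty=-\alpha\pi_r(1-\pi_r)+O(M^{-1/4}). \tag{17}$$

Take $T'\in[T_0,2T_0]$ and $\mu=\Lambda/T'$, and let $Y$ be as in Appendix B. Then $dY=-\mu Y\,dt+dS$, and $\|Y\|_{L^2}=O(M^{1/2})$ by (7).

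The product $\delta_rY$ is stationary, so its mean drift is zero. A loss on path $k$ makes $Y$ jump by $u_k$. The product rule therefore gives

$$0=\mathbb E[Y\mathcal L\delta_r]-\mu\,\mathbb E[\delta_rY]+\frac1M\,\mathbb E\sum_{k:\,y_k>2/M}q_k'x_ku_k\big(y_r-1_{\{k=r\}}\big).$$

By (11) and (12), the first term is $-\mu_0\mathbb E[\delta_rY]+O(M^{-3/2})$. Since $\sum_k\pi_ku_k(\pi_r-1_{\{k=r\}})=-\pi_r(1-\pi_r)$, the last term is

$$-\frac{\lambda(\boldsymbol\pi)\pi_r(1-\pi_r)}M+O(M^{-3/2}).$$

Solve for $\mathbb E[\delta_rY]$, and use $\gamma\lambda(\boldsymbol\pi)/M=\alpha\mu_0$ and (16). The result is

$$\mathbb E[\zeta_rY]=-\alpha\pi_r(1-\pi_r)\frac{\mu_0}{\mu_0+\mu}+O(M^{-1/4}).$$

By (6) and (17),

$$\frac1{h_\infty}\int_0^\infty\mu e^{-\mu t}h(t)\,dt=\frac{T'}{T'+T_0}+O(M^{-1/4}).$$

So (2) holds for $T'=T_0(1+CM^{-1/4})$ with $C$ large enough. This proves the bound on $T$.

### E. The limit

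The function $F_\kappa$ is nonincreasing, so Theorem III.3 gives $W^*(\alpha^2/(2T),T)\ge F_\kappa(\alpha)$.

For the converse, fix $\alpha'\in(1,\alpha)$. Run the token algorithm with exponent $\alpha'$ and with $(\alpha'-1)M=T\alpha'/\alpha+O(1)$. For large $T$, its response time is at most $(1+o(1))T\alpha'/\alpha<T$. Its oscillation is at most $(1+o(1))\alpha\alpha'/(2T)<\alpha^2/(2T)$. Hence $\limsup W^*\le F_\kappa(\alpha')$. Finally let $\alpha'\uparrow\alpha$, using the continuity of $F_\kappa$ for finite $\kappa$. ∎

## Appendix F. Proof of Theorem IV.2 (stability)

*Part 1.* All route prices lie between two positive constants, and $n^{1-\gamma}\le\sum_ry_r^\gamma\le1$. So $\ell/v=\sum_rq_ry_r^\gamma$ also lies between two positive constants. By (5), $v$ stays in a compact subset of $(0,\infty)$. Moreover

$$\frac{\dot y_r}{y_r}=\frac vM\Big(\frac\ell v-q_ry_r^{\gamma-1}\Big)$$

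is positive whenever $y_r$ is below a fixed threshold. Each trajectory therefore stays in a compact set on which all rates are positive.

Define

$$\mathcal U:=-\sum_s\frac{2}{\tau_s^2v_s}-\sum_l\int_0^{\sum_{r\ni l}z_r}f_l(\omega)\,d\omega .$$

For each source, the map $(v,\mathbf y)\mapsto\mathbf z$ is a diffeomorphism onto the positive orthant, with $v=(\sum_rz_r^{1/\gamma})^\gamma$. This function of $\mathbf z$ is concave, and strictly concave on every segment that does not lie on a ray through the origin. Along rays it is linear and increasing. Since $-1/v$ is increasing and strictly concave, $\mathcal U$ is strictly concave in the rates. It thus has at most one critical point.

For each source, in the coordinates $(v,\mathbf y)$,

$$\frac{\partial\mathcal U}{\partial v}=\frac2{\tau^2v^2}-\frac\ell v,\qquad g_r:=\frac{\partial\mathcal U}{\partial y_r}=-\frac{\gamma q_rz_r}{y_r}.$$

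Equations (5) become

$$\dot v=\frac{v^2}2\frac{\partial\mathcal U}{\partial v},\qquad \dot y_r=\frac{y_r(g_r-\mathbf y\cdot\mathbf g)}{\gamma M}.$$

Therefore

$$\dot{\mathcal U}=\sum_s\Big[\frac{v^2}2\Big(\frac{\partial\mathcal U}{\partial v}\Big)^2+\frac1{\gamma M}\sum_ry_r(g_r-\mathbf y\cdot\mathbf g)^2\Big]\ge0 .$$

Equality holds exactly at the critical points of $\mathcal U$, which are the positive equilibria. By LaSalle's invariance principle, every trajectory approaches the set of critical points. That set is therefore a single point, and it attracts every positive trajectory.

*Part 2.* At equilibrium $q_ry_r^{\gamma-1}$ does not depend on $r$, so $z_r\propto q_r^{-\alpha}$. Let $X=v\sum_ry_r^\gamma$ be the total rate, and let $\Lambda=\ell/X$. The equation $v\ell=2/\tau^2$ gives

$$X^2=\frac{2}{\tau^2\Lambda}\sum_ry_r^\gamma .$$

The squared NewReno rate on the least lossy path is $2/(\tau^2\min_rq_r)$. The claim follows from Lemma III.1 and the bounds $n^{1-\gamma}\le\sum_ry_r^\gamma\le1$.

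*Part 3.* For fixed $\mathbf q$, equation (5) gives

$$\frac{d}{dt}\,\frac{y_r^{1-\gamma}}{q_r}=-\frac{\gamma-1}M\Big(\ell\,\frac{y_r^{1-\gamma}}{q_r}-v\Big).$$

Subtracting the same equation for path $k$ cancels $v$. The claim follows because $(\gamma-1)/M=1/((\alpha-1)M)$. ∎
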